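# Operator Size Contraction beyond the Clifford Limit with Spectator Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fixed unitary is placed between two layers of random single-qubit gates, the cost of classical shadow tomography is set by how far that unitary shrinks operators. The contractive unitary of Wu *et al.* gives a sample complexity $\sim1.8^k$ for Pauli strings that fill a given set of $k$ qubits, and this base is known to be optimal among Clifford circuits on those qubits. We show that it is not optimal once the unitary may also act on *spectator* qubits outside the support. The spectators are in an arbitrary state, and are randomized and measured like all other qubits. We construct an explicit circuit of linear size, with far fewer than $k$ spectators, whose cost is at most $3(1.8-\epsilon)^k$ for a constant $\epsilon>0$. We also prove that every Clifford circuit and every diagonal unitary costs at least $1.8^k$, however many spectators it uses. Non-Clifford dynamics therefore contracts operator size exponentially better than Clifford dynamics. The result is one of principle, since our constant is $\epsilon=10^{-604}$. Whether $1.8$ is optimal without spectators remains open.

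---

Classical shadow tomography predicts many properties of a quantum state from one set of randomized measurements [1]. For locally scrambled ensembles [2], the number of samples needed for a Pauli string depends only on its size distribution after the measurement circuit [3,4]. Designing a measurement then becomes a question about quantum dynamics: how small can a unitary make large operators?

We consider the two-sided protocol studied by Wu *et al.* [5]. Let $O$ be a Pauli string whose support is exactly a set $S$ of $k$ qubits. Let $E$ be a set of $q\ge0$ further qubits, which we call spectators. On each copy of an unknown state of $S\cup E$, one applies $U=R_2U_{\rm g}R_1$ and measures in the computational basis. Here $U_{\rm g}$ is fixed, while $R_1$ and $R_2$ are layers of independent, uniformly random single-qubit Clifford gates on all $k+q$ qubits. The first layer randomizes the spectators too, so they cannot serve as clean ancillas.

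For an operator with Pauli expansion $A=\sum_Qa_QQ$, define
$$
w(A)=\sum_Q|a_Q|^2\,3^{-|Q|},
$$
where the size $|Q|$ counts non-identity factors. The shadow norm, which is the second moment of the unbiased single-shot estimate of $\langle O\rangle$, is [3,4]
$$
\Vert O\Vert^2=\frac1{\bar w},\qquad 
\bar w=\frac1{3^k}\sum_{P\in\{X,Y,Z\}^{S}}w\big(U_{\rm g}(P\otimes I_E)U_{\rm g}^\dagger\big).
\tag{1}
$$

The identity gives $\Vert O\Vert^2=3^k$, and a random Clifford circuit on $S$ gives $2^k+1$. The contractive unitary of Ref. [5] gives $\sim2\times1.8^k$. Nie, Zhang, Wu and Chen [6] then found the exact optimum over Clifford circuits on $S$, which scales as $\frac43\times1.8^k$. They certified that no unitary on $S$ does better for $k\le7$, and conjectured this for all $k$.

If the layer $R_2$ is dropped, GHZ-basis measurements reach $\sim1.5^k$ [7], which is the optimal base for single-copy measurements [8]. Those measurements use a fixed readout basis, so their cost is not governed by operator size. In the two-sided protocol, we know of no earlier construction with a base below $1.8$.

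Spectators look like a poor resource, because an operator can only grow onto them. Indeed, extending the contractive unitary beyond the support raises the shadow norm [5]. Our main result is that they nevertheless lower the base.

**Theorem 1.** *Let $g=1+\frac{56}{28125}$. For all integers $n\ge3$, $L\ge0$ and $k\ge1+L(4^n+n)$, there is an explicit unitary $U_{\rm g}$ on $S$ and $q=2nL$ spectators such that every Pauli string with support $S$ satisfies*
$$
\Vert O\Vert^2\le\frac52\left(\frac7{g^n}\right)^{L}1.8^k .
\tag{2}
$$
*In particular, for every $k$ there is a circuit of $O(k)$ gates, using at most $10^{-599}k$ spectators, with*
$$
\Vert O\Vert^2\le3\,\big(1.8-10^{-604}\big)^k .
\tag{3}
$$

Our second result shows that spectators do not help Clifford circuits in this way. The Clifford bound for $q=0$ is due to Ref. [6].

**Theorem 2.** *For any number of spectators, if $U_{\rm g}$ is a Clifford unitary or is diagonal in the computational basis, then $\Vert O\Vert^2\ge1.8^k$. The same holds for random mixtures of such unitaries, drawn independently of $R_1$ and $R_2$.*

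We describe the construction next. The calculations and the proof of Theorem 2 are in the Supplementary Material.

**Two-Branch Unitaries.** Let $V_0$ and $V_1$ be unitaries on a set $S'$ of support qubits and some spectators. Define their score
$$
F(V_0,V_1)=\sum_{P\in\{X,Y,Z\}^{S'}}w\big(V_0^\dagger(P\otimes I)V_1\big).
$$
The score is multiplicative under tensor products, because $w$ is. One additional support qubit turns a pair into a measurement protocol.

**Lemma 1.** *Let $S$ consist of $S'$ and one control qubit, and let*
$$
U_{\rm g}=|0\rangle\langle0|\otimes V_0^\dagger+|1\rangle\langle1|\otimes V_1^\dagger .
$$
*Then $\Vert O\Vert^2\le\frac32\,3^k/F(V_0,V_1)$.*

We call a support qubit *plain* if it carries the pair $(I,Y)$. Multiplication by $Y$ turns one of the three Pauli letters into the identity, so a plain qubit scores $1+\frac13+\frac13=\frac53$. With $k-1$ plain qubits, Lemma 1 gives $\frac52\times1.8^k$. This is the mechanism of the contractive unitary [5]. To lower the base, it suffices to find one finite block that scores more than $\frac53$ per support qubit. Our block has two ingredients.

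**A Three-Qubit Gate.** Take one support qubit, labeled $0$, and two spectators, labeled $1$ and $2$. Let $G$ be the rotation
$$
G|100\rangle=\alpha|100\rangle+\beta|011\rangle,\qquad 
G|011\rangle=-\beta|100\rangle+\alpha|011\rangle,
$$
with $\alpha=\frac35$ and $\beta=\frac45$, fixing the other six basis states. Set
$$
W_0=G,\qquad W_1=Z_0\,G\,X_1X_2 .
$$
We evaluate this pair with a modified score, in which the spectators carry every two-qubit Pauli string $Q$ with weight $\frac14$.

**Lemma 2.**
$$
\gamma:=\frac14\sum_{P\in\{X,Y,Z\}}\ \sum_{Q\in\{I,X,Y,Z\}^2}w\big(W_0^\dagger(P\otimes Q)W_1\big)=\frac53\,g .
\tag{4}
$$

Replacing $G$ by the identity would give exactly $\frac53$, since $\frac14\sum_Q3^{-|Q|}=1$. The rotation thus gains about $0.2\%$.

The gain has a simple meaning. Two parties receive the same random product state, apply $W_0$ and $W_1$ respectively, and keep only qubit $0$. Their singlet fidelity is $(\gamma-1)/2$. This exceeds the value $\frac13$ that single-qubit unitaries can reach. For a symmetric pair of classical bits, by contrast, extra samples never improve the correlation of unbiased one-bit outputs [9].

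Equation (4) does not yet apply to our problem, because $O$ is the identity on the spectators. The second ingredient supplies the missing strings $Q$, at a cost that does not grow with the number of spectators.

**Syndrome Encoder.** Take $r$ spectators and $m=2^r$ support qubits, which we call *carriers*. Label the carriers by vectors $e\in\mathbb F_2^r$. For a carrier bit string $y$, define the syndrome $h(y)=\sum_ey_e\,e\in\mathbb F_2^r$. Let $\delta_e$ be the string with a single $1$ at position $e$. The encoder is the permutation
$$
\Pi\,|y\rangle|s\rangle=|y+\delta_e\rangle|e\rangle,\qquad e=s+h(y).
\tag{5}
$$
It is invertible, since the output determines first $y$ and then $s$.

The encoder writes $s$ into the syndrome by flipping a single carrier, and stores the address of that carrier in the spectators. The first step is the matrix embedding trick from steganography [10]. Our use of it was also prompted by the coding strategies for extracting common randomness in Ref. [11].

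Let $\ell_t$ be the bit string with entries $\ell_t(e)=t\cdot e$. A Pauli string $X^aZ^b$ on the carriers evolves as
$$
\Pi^\dagger(X^aZ^b\otimes I)\Pi=\sum_{t\in\mathbb F_2^r}\mu_b(t)\;X^aZ^{b+\ell_t}\otimes X^{h(a)}Z^t,
\qquad 
\mu_b(t)=\frac1m\sum_e(-1)^{b_e+t\cdot e}.
\tag{6}
$$
Whenever $b$ is correlated with some $\ell_t$, the encoder removes that pattern with constant amplitude. It therefore contracts $m$ different families of strings, where plain qubits contract only one.

The price is a Pauli string on the spectators. Its average weight is $2^{-r}$, which cancels the factor $m$. However, all spectator strings now appear, as Eq. (4) requires.

We assemble a block from $n$ copies of the three-qubit gate and one encoder. The encoder acts on the $r=2n$ spectators of these gates and on $m=4^n$ new carriers:
$$
V_0=\Pi\,W_0^{\otimes n},\qquad V_1=Y^{\otimes m}\,\Pi\,W_1^{\otimes n}.
\tag{7}
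$$
The block contains $m+n$ support qubits.

**Lemma 3.** *For $n\ge3$, the pair (7) satisfies*
$$
F(V_0,V_1)\ge\frac{g^n}{7}\left(\frac53\right)^{m+n}.
$$

The factor $\frac17$ is paid once per block, whereas $g$ is gained $n$ times. Now take $L$ blocks and one control qubit, and let the remaining support qubits be plain. The total score is at least $(g^n/7)^L(5/3)^{k-1}$, so Lemma 1 gives Eq. (2).

The circuit has a simple form. For the complete pair, $V_1=P_*V_0X_E$. Here $X_E$ is $X$ on every spectator, and $P_*$ is $Z$ on the support qubits of the three-qubit gates and $Y$ on carriers and plain qubits. Thus $U_{\rm g}$ consists of a controlled $P_*$, then the blocks $V_0^\dagger$ in parallel, then a controlled $X_E$.

Each encoder uses $O(rm)$ CNOT gates and $m$ NOT gates with $r$ controls. Each of the latter needs $O(r^2)$ elementary gates [12]. The total is $O(n^2k)$ gates.

**Explicit Parameters.** We use $\ln g>0.001989$ and $\ln7<1.946$.

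*A smaller base.* Take $n=1000$, so that $7/g^n<e^{-0.04}$. The block has $M=4^{1000}+1000$ support qubits, and $10^{602}<M<1.2\times10^{602}$. Choose $L=\lfloor(k-1)/(2M)\rfloor$, which is at least $k/(2M)-1$. Equation (2) gives
$$
\Vert O\Vert^2\le\tfrac52e^{0.04}\big(1.8\,e^{-0.02/M}\big)^k\le3\,(1.8-0.018/M)^k .
$$
The number of spectators is $2000L\le10^{-599}k$. This proves Eq. (3) and completes the proof of Theorem 1.

*Logarithmically many spectators.* For $k\ge68$, take $L=1$ and the largest allowed $n$. Then $q\le\log_2k$ and $k\le5\cdot4^n$. Since $\ln g/\ln4>1/700$, we obtain
$$
\Vert O\Vert^2\le18\,k^{-1/700}\,1.8^k .
$$

*A fixed number of spectators.* Take $L=1$ and $n=1500$. For all sufficiently large $k$, these $3000$ spectators give $\Vert O\Vert^2<0.9\times1.8^k$. This is already below the Clifford bound of Theorem 2.

**Extension to Unknown Operator Locations.** The improved base survives in both extensions considered in Ref. [5]. We use the circuit of Eq. (3), together with the fact that $\bar w$ averages linearly over a random choice of $U_{\rm g}$.

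First, suppose the string occupies $k$ consecutive sites at an unknown position on a ring whose length is a multiple of $k+q$. Following the sliding trick of Ref. [5], tile the ring with cells of $k+q$ sites at a uniformly random offset. In each cell, treat the last $q$ sites as spectators. With probability $1/(k+q)$, the string fills the first $k$ sites of a cell. The other offsets contribute nonnegatively to $\bar w$, so
$$
\Vert O\Vert^2\le3(k+q)\big(1.8-10^{-604}\big)^k .
$$

Second, suppose the string has $d$ identity factors at unknown positions in $S$, with $k\ge4d+2$. Permute $S$ uniformly at random before applying $U_{\rm g}$. At least $(k-1)/2$ qubits are plain, so all $d$ identities land on plain qubits with probability at least $4^{-d}$. In that event, each identity replaces a factor $\frac59$ in our lower bound on $\bar w$ by $w(Y)=\frac13$. Hence Eq. (3) holds with an extra factor $(20/3)^d$.

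**Summary and Outlook.** The table lists the exponential scaling of the two-sided protocol for strings with known support.

| Middle unitary | Acting on the support only | Acting on spectators too |
|---|---|---|
| Clifford | $1.8^k$, optimal [5,6] | $1.8^k$, optimal (Theorem 2) |
| Diagonal | $1.8^k$ [5], optimal (Theorem 2) | $1.8^k$, optimal (Theorem 2) |
| Arbitrary | $1.8^k$, conjectured optimal [6] | at most $(1.8-10^{-604})^k$ (Theorem 1) |

The base $1.8$ is therefore the exact limit of Clifford contraction in a system of any size, but it is not the limit of unitary contraction. The improvement we obtain is far too small to matter in an experiment, and we have not optimized it.

Two questions remain. One is the optimal base with spectators, which is at least $1.5$ [8] and is now known to be strictly below $1.8$. The other is the conjecture of Ref. [6], which concerns $q=0$ and which we do not settle. Theorem 1 shows that any proof of it must fail once $3000$ spectators are allowed.

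If that conjecture is true, spectators can gain at most a factor exponential in $q$, which is the form of the gain in Eq. (2). To see this, take any $U_{\rm g}$ with $q$ spectators, and regard $(U_{\rm g}^\dagger,\,Z^{\otimes q}U_{\rm g}^\dagger)$ as a pair on $k+q$ support qubits, with $Z^{\otimes q}$ acting on $E$. The strings $P\otimes Z^{\otimes q}$ alone give it a score of at least $3^k\bar w$. Lemma 1 then yields a protocol on $k+q+1$ qubits without spectators. The conjecture bounds its cost below by $1.8^{k+q+1}$, which would imply $\Vert O\Vert^2\ge\frac25\left(\frac35\right)^q1.8^k$ for the original $U_{\rm g}$.

---

# Supplementary Material

## I. The shadow norm with spectators

For completeness, we derive Eq. (1), following Refs. [3,4]. Let $\phi$ be a product of independent, uniformly random single-qubit Pauli eigenstates. For Pauli strings $Q$ and $Q'$,
$$
\mathbb E_\phi\,\langle\phi|Q|\phi\rangle\langle\phi|Q'|\phi\rangle=\delta_{QQ'}\,3^{-|Q|}.
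\tag{S1}
$$
Hence $w(A)=\mathbb E_\phi|\langle\phi|A|\phi\rangle|^2$.

Let $N=k+q$. For an outcome $z$, put $\psi=U^\dagger|z\rangle$ and estimate $\langle O\rangle$ by $o=\langle\psi|O|\psi\rangle/\bar w$. For fixed $z$, the state $R_2^\dagger|z\rangle$ is distributed as $\phi$. Up to sign, $R_1OR_1^\dagger$ is uniform among the strings with support $S$. Therefore $\mathbb E_U\langle\psi|O|\psi\rangle^2=\bar w$.

Expanding the unknown state $\rho$ in Pauli strings gives
$$
\mathbb E\,o^j=\frac{1}{2^N\bar w^{\,j}}\sum_z\sum_Q{\rm tr}(\rho Q)\;\mathbb E_U\Big[\langle\psi|Q|\psi\rangle\langle\psi|O|\psi\rangle^j\Big].
$$
The distribution of $U$ is invariant under right multiplication by any Pauli string. This removes every term except $Q=O$ when $j=1$, and every term except $Q=I$ when $j=2$. Thus $\mathbb E\,o={\rm tr}(\rho O)$ and $\mathbb E\,o^2=1/\bar w$ for every $\rho$. The same argument covers a random $U_{\rm g}$, with $\bar w$ replaced by its average.

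We use two immediate properties of $w$. First, $w(A\otimes B)=w(A)w(B)$. Second, if the $Q_t$ are Pauli strings that are distinct even up to phase, then
$$
w\Big(\sum_tQ_t\otimes B_t\Big)=\sum_t3^{-|Q_t|}\,w(B_t).
\tag{S2}
$$

## II. Calculation of the shadow norm for the construction

### A. Two-branch unitaries: proof of Lemma 1

Fix $P\in\{X,Y,Z\}^{S'}$. Write $A=V_0^\dagger(P\otimes I)V_1=A_1+iA_2$ with $A_1$ and $A_2$ Hermitian. Then
$$
U_{\rm g}(X\otimes P\otimes I)U_{\rm g}^\dagger=|0\rangle\langle1|\otimes A+|1\rangle\langle0|\otimes A^\dagger=X\otimes A_1-Y\otimes A_2 .
$$
By Eq. (S2), this operator has weight $\frac13[w(A_1)+w(A_2)]=\frac13w(A)$.

The letter $Y$ on the control replaces $A$ by $-iA$ and gives the same weight. The letter $Z$ contributes nonnegatively. Summing over $P$ yields $3^k\bar w\ge\frac23F(V_0,V_1)$. ∎

### B. The three-qubit gate: proof of Lemma 2

Let $\phi$ be a random three-qubit product state as in Eq. (S1). Let $\rho_i$ be the reduced state of $W_i|\phi\rangle$ on qubit $0$. The identity $\frac14\sum_QQAQ={\rm tr}_{12}(A)\otimes I$ gives
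$$
\frac14\sum_Q\big|\langle\phi|W_0^\dagger(P\otimes Q)W_1|\phi\rangle\big|^2={\rm tr}(\rho_0P\rho_1P).
$$
Since $\sum_{P=X,Y,Z}P\rho_1P=2I-\rho_1$, we find
$$
\gamma=2-\mathbb E\,{\rm tr}(\rho_0\rho_1)=\frac32-\frac12\,(C_X+C_Y+C_Z),
\tag{S3}
$$
where
$$
C_P=\mathbb E_\phi\,\langle\phi|W_0^\dagger P_0W_0|\phi\rangle\,\langle\phi|W_1^\dagger P_0W_1|\phi\rangle .
$$

Direct conjugation gives
$$
\begin{aligned}
G^\dagger X_0G&=\tfrac{1+\alpha}2X_0-\tfrac{1-\alpha}2X_0Z_1Z_2-\tfrac\beta2Z_0(X_1X_2-Y_1Y_2),\\
G^\dagger Y_0G&=\tfrac{1+\alpha}2Y_0-\tfrac{1-\alpha}2Y_0Z_1Z_2-\tfrac\beta2Z_0(X_1Y_2+Y_1X_2),\\
G^\dagger Z_0G&=\big(1-\tfrac{\beta^2}2\big)Z_0+\tfrac{\beta^2}2(Z_1+Z_2-Z_0Z_1Z_2)\\
&\quad+\tfrac{\alpha\beta}2\big[X_0(X_1X_2-Y_1Y_2)+Y_0(X_1Y_2+Y_1X_2)\big].
\end{aligned}
$$
The operators $W_1^\dagger P_0W_1$ follow from these by conjugation with $X_1X_2$, with an overall minus sign for $P=X$ and $P=Y$. The conjugation reverses the signs of $Z_1$, $Z_2$, $X_1Y_2$ and $Y_1X_2$. It fixes $Z_1Z_2$, $X_1X_2$ and $Y_1Y_2$.

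Equation (S1) now gives
$$
\begin{aligned}
C_X&=-\frac{(1+\alpha)^2}{12}-\frac{(1-\alpha)^2}{108}-\frac{\beta^2}{54},\\
C_Y&=-\frac{(1+\alpha)^2}{12}-\frac{(1-\alpha)^2}{108}+\frac{\beta^2}{54},\\
C_Z&=\frac13\Big(1-\frac{\beta^2}2\Big)^2-\frac{\beta^4}{6}+\frac{\beta^4}{108}.
\end{aligned}
$$
In $C_Z$, the four terms proportional to $\alpha^2\beta^2$ have canceled. Substituting into Eq. (S3) with $\beta^2=1-\alpha^2$, we obtain
$$
\gamma=\frac53+\frac{(1-\alpha)^2\big[(1+\alpha)^2-2\big]}{27}.
$$
At $\alpha=\frac35$, this equals $\frac53+\frac{56}{16875}=\frac53\,g$. ∎

### C. The syndrome encoder: proof of Lemma 3

We first verify Eq. (6). Start from $|y\rangle|s\rangle$ and put $e=s+h(y)$. Applying $\Pi$ and then $X^aZ^b$ gives
$$
(-1)^{b\cdot y+b_e}\,|y+a+\delta_e\rangle|e\rangle .
$$
Since $e+h(y+a)=s+h(a)$, applying $\Pi^\dagger$ gives
$$
(-1)^{b\cdot y+b_e}\,|y+a\rangle|s+h(a)\rangle .
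$$
Fourier inversion gives $(-1)^{b_e}=\sum_t\mu_b(t)(-1)^{t\cdot e}$. Together with $t\cdot e=t\cdot s+\ell_t\cdot y$, this proves Eq. (6).

Now write a string on the support qubits of the block as $P_C\otimes P_T$. Here $P_C$ acts on the $m$ carriers, and $P_T$ acts on the other $n$ support qubits. As $P_C$ ranges over $\{X,Y,Z\}^m$, the product $P_CY^{\otimes m}$ ranges over $\{I,X,Z\}^m$ up to phase. These are the strings $X^aZ^b$ with $a_eb_e=0$ for all $e$. We call such pairs $(a,b)$ admissible.

The carrier strings in Eq. (6) are distinct for distinct $t$, and $W_0$ and $W_1$ do not act on the carriers. Equation (S2) therefore gives
$$
F(V_0,V_1)=\sum_{s,t\in\mathbb F_2^r}\Gamma(s,t)\sum_{P_T}w\Big((W_0^{\otimes n})^\dagger\,(P_T\otimes X^sZ^t)\,W_1^{\otimes n}\Big),
\tag{S4}
$$
where
$$
\Gamma(s,t)=\sum_{\substack{(a,b)\ \rm admissible\\ h(a)=s}}\mu_b(t)^2\;3^{-|X^aZ^{b+\ell_t}|}.
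$$
We claim that, for all $s$ and $t$,
$$
\Gamma(s,t)\ge\frac1{7m}\Big(\frac53\Big)^m .
\tag{S5}
$$

Fix $t$ and set $b'=b+\ell_t$. On each carrier, the pair $(a_e,b'_e)$ takes the three values
$$
(0,0),\qquad(0,1),\qquad(1,\ell_t(e)),
$$
with weights $1$, $\frac13$ and $\frac13$. Dividing by $\frac53$ defines a product distribution, with probabilities $\frac35$, $\frac15$ and $\frac15$ on each carrier. With respect to this distribution,
$$
\Gamma(s,t)=\Big(\frac53\Big)^m\,\mathbb E\big[\mu^2\,\mathbf 1_{h(a)=s}\big],\qquad \mu=\frac1m\sum_e(-1)^{b'_e}.
$$
Expand the indicator as
$$
\mathbf 1_{h(a)=s}=\frac1m\sum_{v\in\mathbb F_2^r}(-1)^{v\cdot s+\ell_v\cdot a}.
$$

Consider first $v=0$. The mean of $(-1)^{b'_e}$ is $\frac35$ when $\ell_t(e)=0$, and $\frac15$ when $\ell_t(e)=1$. At most half of the entries of $\ell_t$ equal $1$. Hence $\mathbb E\mu\ge\frac25$, and so $\mathbb E\mu^2\ge\frac4{25}$.

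For $v\ne0$, the string $\ell_v$ has exactly $m/2$ ones. Expand
$$
\mu^2=\frac1{m^2}\sum_{e,e'}(-1)^{b'_e+b'_{e'}} .
$$
After multiplication by $(-1)^{\ell_v\cdot a}$, the expectation of each summand factorizes over the carriers. At least $m/2-2$ factors equal $\mathbb E(-1)^{a_e}=\frac35$, and the others have modulus at most $1$. Thus
$$
\big|\mathbb E[\mu^2(-1)^{\ell_v\cdot a}]\big|\le\Big(\frac35\Big)^{m/2-2}.
$$
Combining the two cases,
$$
m\,\mathbb E\big[\mu^2\,\mathbf 1_{h(a)=s}\big]\ge\frac4{25}-m\Big(\frac35\Big)^{m/2-2}\ge\frac17 ,
$$
where the last step uses $m=4^n\ge64$. This proves Eq. (S5).

Every term in Eq. (S4) is nonnegative, so we may insert Eq. (S5). Up to phase, $X^sZ^t$ ranges over all Pauli strings on the $2n$ spectators. The remaining sum factorizes over the $n$ gates, and by Lemma 2 it equals $(4\gamma)^n=m\gamma^n$. Therefore
$$
F(V_0,V_1)\ge\frac17\Big(\frac53\Big)^m\gamma^n=\frac{g^n}7\Big(\frac53\Big)^{m+n}.
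$$
∎

## III. Lower bounds with arbitrarily many spectators

We prove Theorem 2 by showing that $3^k\bar w\le(5/3)^k$. The statement for mixtures then follows by linearity.

### A. A selection lemma

All vector spaces in this section are over $\mathbb F_2$. A linear map $\Lambda_j:\mathsf W\to\mathbb F_2^2$ defines an alternating form $\omega_j(u,v)=\det(\Lambda_ju,\Lambda_jv)$. The following is Lemma 5 of Ref. [6], restated for forms that may be degenerate. We include its short proof.

**Lemma 4.** *If $\sum_j\omega_j$ has rank $2\nu$ on $\mathsf W$, then there is a set $J$ of $\nu$ indices such that $(\Lambda_j)_{j\in J}$ maps $\mathsf W$ onto $\mathbb F_2^{2\nu}$.*

*Proof.* Restrict to a subspace of dimension $2\nu$ on which the form is nondegenerate. Let $B$ be the matrix of all the maps $\Lambda_j$ on this subspace, with two rows for each $j$. Let $\sigma$ exchange the two rows of every pair.

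The Gram matrix of the form is $B^{\mathsf T}\sigma B$. The Cauchy–Binet formula gives
$$
1=\sum_{|H|=2\nu}\det B_H\,\det B_{\sigma(H)},
$$
where $H$ runs over sets of rows. The terms with $\sigma(H)\ne H$ cancel in pairs. Hence some union $H$ of $\nu$ complete pairs has $\det B_H=1$. ∎

### B. Clifford unitaries

Identify Pauli strings on $S$, up to phase, with $\mathsf V=\mathbb F_2^{2k}$, and let $\omega$ be the commutation form. For a subspace $\mathsf W$ on which $\omega$ has rank $2\nu$, define
$$
\varphi(\mathsf W)=|\mathsf W|\,(3/4)^{\nu}.
$$
This quantity has two properties.

1. *The subspace $\mathsf W$ contains at most $\varphi(\mathsf W)$ strings with support $S$.* Apply Lemma 4 to the maps that read the letters of a string. It gives $\nu$ sites whose letters are independent and uniform for a random element of $\mathsf W$. All of these letters differ from the identity with probability $(3/4)^\nu$.

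2. *A subspace $\mathsf W'\subseteq\mathsf W$ of codimension $c$ satisfies $\varphi(\mathsf W')\le(2/3)^c\,\varphi(\mathsf W)$.* Passing to a hyperplane halves the number of elements and lowers $\nu$ by at most one.

Let $U_{\rm g}$ be a Clifford unitary on $N=k+q$ qubits. For each output qubit $j$, let $\Lambda_j:\mathsf V\to\mathbb F_2^2$ give the letter of $U_{\rm g}(P\otimes I)U_{\rm g}^\dagger$ at $j$. These maps are linear. Conjugation preserves commutation relations, so $\omega=\sum_{j=1}^N\omega_j$.

Let $T$ be a random set that contains each output qubit independently with probability $\frac13$. A string $Q$ is supported inside $T$ with probability $3^{-|Q|}$. Property 1 then gives
$$
3^k\bar w\le\mathbb E\,\varphi(\mathsf W_T),\qquad \mathsf W_T=\bigcap_{j\notin T}\ker\Lambda_j .
\tag{S6}
$$

By Lemma 4, there is a set $J$ of $k$ outputs such that $(\Lambda_j)_{j\in J}$ is a bijection on $\mathsf V$. Condition on $T\cap J$, and let $\tau=|T\cap J|$. The space
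$$
\mathsf W^0=\bigcap_{j\in J\setminus T}\ker\Lambda_j
$$
contains $\mathsf W_T$ and has dimension $2\tau$. The form $\sum_{j\in J}\omega_j$ is nondegenerate on it.

Let $2\kappa$ be the rank of the remaining form $\sum_{j\notin J}\omega_j$ on $\mathsf W^0$. By subadditivity of rank, $\omega$ has rank at least $2\tau-2\kappa$ on $\mathsf W^0$. Hence
$$
\varphi(\mathsf W^0)\le3^\tau(4/3)^\kappa .
$$

The extra factor $(4/3)^\kappa$ is outweighed by the outputs that cause it. By Lemma 4, there are $\kappa$ outputs outside $J$ whose maps are jointly onto from $\mathsf W^0$. If $u$ of them lie outside $T$, then $\mathsf W_T$ has codimension at least $2u$ in $\mathsf W^0$.

These outputs are determined by $T\cap J$. Each therefore still lies outside $T$ independently with probability $\frac23$. Property 2 yields
$$
\mathbb E\big[\varphi(\mathsf W_T)\,\big|\,T\cap J\big]\le3^\tau\Big(\frac43\Big)^\kappa\Big(\frac13+\frac23\cdot\frac49\Big)^\kappa=3^\tau\Big(\frac{68}{81}\Big)^\kappa\le3^\tau .
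$$
Finally, $\mathbb E\,3^\tau=(5/3)^k$. With Eq. (S6), this proves the Clifford bound. ∎

### C. Diagonal unitaries

Let $U_{\rm g}$ be diagonal. Suppose that $P$ has letters $X$ or $Y$ exactly on a set $D\subseteq S$. Then $U_{\rm g}(P\otimes I)U_{\rm g}^\dagger$ equals $P\otimes I$ times a diagonal unitary.

Every string in the Pauli expansion of this operator is non-identity on $D$, and the squared moduli of the coefficients sum to one. Its weight is therefore at most $3^{-|D|}$. There are $2^{|D|}$ such strings $P$ with support $S$, so
$$
3^k\bar w\le\sum_{D\subseteq S}(2/3)^{|D|}=(5/3)^k .
$$
This completes the proof of Theorem 2. ∎
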